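## LAGRANGE MULTIPLIERS IN K-SPACES, SCALAR SEPARATION, AND VITALI SETS

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a $K$-space, that is, a Dedekind complete vector lattice, and let $X$ be a real vector space. Convex operators $F\colon X\to Y$ are assumed to be defined everywhere. The subdifferential $\partial_{x^*}(F)$ consists of the linear operators $A\colon X\to Y$ with $Ax-Ax^*\le Fx-Fx^*$ for all $x$. Kutateladze and Fel'dman [1] based their theory of vector programs on the vector Moreau–Rockafellar and Dubovickii–Miljutin formulas

$$\partial_{x^*}(F_1+F_2)=\partial_{x^*}(F_1)+\partial_{x^*}(F_2),\tag{1}$$

$$\partial_{x^*}(F_1\vee F_2)=\bigcup\bigl(\alpha_1\circ\partial_{x^*}(F_1)+\alpha_2\circ\partial_{x^*}(F_2)\bigr).\tag{2}$$

The union is over the positive operators with $\alpha_1+\alpha_2=I$ and $\alpha_1F_1x^*+\alpha_2F_2x^*=F_1x^*\vee F_2x^*$. The simplest of their optimality criteria is the Lagrange rule: if $X_0$ is a subspace and $Fx^*\le Fx$ for all $x\in x^*+X_0$, then

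$$\text{some } A\in\partial_{x^*}(F)\text{ vanishes on }X_0.\tag{3}$$

We call such an $A$ a *multiplier*.

It is remarked in [1] that separation arguments do not apply here, and that the proofs differ essentially from the scalar ones. We ask whether this difference is unavoidable. *For which $K$-spaces do (1)–(3) follow from the scalar separation theorem?*

Under the axiom of choice all three hold in every $K$-space [1], [2]. We therefore work throughout in ZF + DC, set theory with dependent choice, which suffices for ordinary measure theory. By the separation theorem we mean the assertion

**HB.** Every sublinear functional on a real vector space majorizes a linear functional.

We answer the question for $K$-spaces *of separable type*, those whose Boolean algebra of bands is isomorphic to that of a separable $F$-lattice. This class contains the Dedekind completions of all separable Banach lattices and all ideals of $L^0[0,1]$.

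If $Y$ is an ideal of measurable functions over a finite measure, HB implies (1)–(3). For every other $K$-space of separable type, each of (1)–(3) implies that a Vitali set exists, and so does the existence of a multiplier in one explicit program. Zapletal [5] has shown that ZF + DC is consistent with the Boolean prime ideal theorem together with the absence of Vitali sets, and the prime ideal theorem implies HB [4]. Scalar separation is therefore insufficient already for the Dedekind completion of $C[0,1]$.

Boolean-valued analysis [3] reduces many vector statements to scalar ones, but it needs the scalar theorem inside a Boolean-valued model. The closest predecessor of our result is Bell's theorem [6] that the prime ideal theorem does not imply Sikorski's extension theorem. That theorem concerns Boolean homomorphisms, which, unlike linear operators, cannot be averaged. We know of no published result of this kind for linear operators. The positive half of our answer is the classical method of integral functionals (cf. [8]). The new part is the converse, proved in §§3–4.

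**1.** We begin with terminology and a test problem. For the elementary theory of $K$-spaces see [7].

The *base* $\mathfrak B$ of $Y$ is the complete Boolean algebra of its band projections, and $[y]$ is the projection onto the band generated by $y$. An *$F$-lattice* is a vector lattice that is complete under an $F$-norm for which $|u|\le|v|$ implies $\|u\|\le\|v\|$. Local convexity is not required.

A *submeasure* is a monotone subadditive function $\varphi\colon\mathfrak B\to[0,\infty)$ with $\varphi(0)=0$. It is *exhaustive* if it tends to zero on every disjoint sequence. It is *uniformly exhaustive* if for each $\varepsilon>0$ there is an $R$ such that among any $R$ disjoint elements one has $\varphi<\varepsilon$.

Put $W=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$. Two points of $W$ are *equivalent* if they differ in finitely many coordinates. As in [5], a *Vitali set* is a subset of $W$ meeting each equivalence class exactly once.

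We shall use two elementary observations.

(A) *If $\varphi$ is exhaustive and any $k+1$ terms of a sequence $(\rho_n)$ in $\mathfrak B$ have product zero, then $\varphi(\rho_n)\to0$.* Indeed, $\rho_n=\sum_{i<k}\rho_{n,i}$, where $\rho_{n,i}$ is the part of $\rho_n$ lying under exactly $i$ of its predecessors. For fixed $i$ the $\rho_{n,i}$ are disjoint.

(B) *Suppose that $W$ is colored with countably many colors, and that for each color there is a $k$ such that equivalent points of this color agree in all coordinates $m\ge k$. Then a Vitali set exists.* Indeed, in each class take the first color that occurs. Only finitely many points of the class have this color, and we select the lexicographically least of them.

Now let $X$ be the space of order bounded sequences $x=(x_n)$ in $Y$, and let $X_0$ be the subspace of finitely supported sequences.

**Problem 1.** $x\in X_0,\quad \sup_n x_n\to\inf.$

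The point $x^*=0$ is a solution. A multiplier is a linear operator $A\colon X\to Y$ that vanishes on $X_0$ and satisfies $Ax\le\sup_n x_n$. It is thus a generalized limit:

$$a\le x_n\le b\ \text{ for all large } n\quad\Longrightarrow\quad a\le Ax\le b.\tag{4}$$

**Proposition 1.** *If any one of* (1), (2), (3) *holds for all convex operators with values in $Y$, then Problem 1 has a multiplier.*

*Proof.* For (3) this is immediate. For the other two put

$$F_1x=\sup_k\frac{x_{2k}+x_{2k+1}}2,\qquad F_2x=\sup_k\frac{-x_{2k+1}-x_{2k+2}}2 .$$

Summing over $k<n$ gives $n(F_1x+F_2x)\ge(x_0-x_{2n})/2\ge-\sup_k|x_k|$. Hence $F_1+F_2\ge0$, and so $F_1\vee F_2\ge0$.

Formula (1) now yields $A_i\in\partial_0(F_i)$ with $A_1+A_2=0$. Formula (2) yields $A_i\in\partial_0(F_i)$ with $\alpha_1A_1+\alpha_2A_2=0$. Evaluation on constant sequences then shows that $\alpha_1=\alpha_2=I/2$, so again $A_1+A_2=0$.

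Clearly $A_1x\le\sup_n x_n$. Let $y^{(n)}$ be the sequence with $y$ in place $n$ and zeros elsewhere. The operator $F_1$ vanishes on $\pm(y^{(2k)}-y^{(2k+1)})$, and $F_2$ vanishes on $\pm y^{(0)}$ and $\pm(y^{(2k+1)}-y^{(2k+2)})$. So $A_1=-A_2$ vanishes on all these sequences, and they span $X_0$. ∎

**2.** Consider first the spaces for which separation is enough. By *Kantorovich's theorem for $Y$* we mean that a linear operator on a subspace, majorized there by a sublinear operator $X\to Y$, has a linear extension to $X$ with the same majorant.

**Proposition 2.** *Assume* HB, *and let $Y$ be an ideal of $L^0(\Omega,\mu)$, where $\mu$ is a finite measure. Then* (1)–(3) *and Kantorovich's theorem hold for $Y$.*

*Proof.* We first prove the following assertion.

(∗) *Let $D\subset X\times Y$ be a convex set that projects onto $X$, and let $(0,y)\in D$ imply $y\ge0$. Then there is a linear operator $A\colon X\to Y$ with $Ax\le y$ for all $(x,y)\in D$.*

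The convex cone $E=\bigcup_{t>0}tD$ has the same two properties. If $(x,y)$ and $(-x,y')$ lie in $E$, then $y\ge-y'$. Therefore $Px=\inf\{y:(x,y)\in E\}$ defines a sublinear operator.

For a measurable function $\xi\colon\Omega\to X$ with finitely many values, put $P(\xi)=\sum_x1_{\{\xi=x\}}Px$. The $\xi$ for which both $P(\xi)$ and $P(-\xi)$ are integrable form a vector space $S$. By HB, the sublinear functional $\int P(\xi)\,d\mu$ on $S$ majorizes a linear functional $\ell$. Whenever $1_Cx\in S$,

$$-\int_CP(-x)\,d\mu\le\ell(1_Cx)\le\int_CPx\,d\mu .$$

For fixed $x$, countably many such sets $C$ cover $\Omega$. By the Radon–Nikodym theorem there is a unique $Ax\in L^0$ with $\ell(1_Cx)=\int_CAx\,d\mu$ for all such $C$. Uniqueness makes $A$ linear. Moreover $-P(-x)\le Ax\le Px$, so $Ax\in Y$. This proves (∗).

Let $F$ be convex with $F0=0$, and let $A_0$ be a linear operator on $X_0$ majorized there by $F$. Apply (∗) to
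$$\{(x-v,\ y-A_0v):\ v\in X_0,\ y\ge Fx\}.$$
The result is an extension $A\le F$ of $A_0$. This gives Kantorovich's theorem and, after a translation, rule (3) and the nonemptiness of subdifferentials.

In (1) and (2) only the inclusion $\subset$ needs proof. After translating and subtracting affine operators, we may assume that $x^*=0$ and that the given subgradient is zero.

For (1) we may also assume that $F_10=F_20=0$, so that $F_1+F_2\ge0$. Applying (∗) to $\{(x-v,y):y\ge F_1x+F_2v\}$ gives an $A$ with $A\in\partial_0(F_1)$ and $-A\in\partial_0(F_2)$.

For (2) we may assume that $F_1\vee F_2\ge0$, with equality at zero. Apply (∗) to the set

$$\{(y_2-y_1,\ y_2):\ y_1\ge F_1x,\ y_2\ge F_2x\text{ for some }x\}\subset Y\times Y.$$

We obtain operators $\alpha_1$ and $\alpha_2=I-\alpha_1$ with $\alpha_1y_1+\alpha_2y_2\ge0$ for all such pairs. Since each $y_i$ may be increased arbitrarily, $\alpha_i\ge0$. Hence $\alpha_i$ is multiplication by a function $0\le a_i\le1$.

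We have $\alpha_1F_1+\alpha_2F_2\ge0$, with equality at zero. By (1), $0=B_1+B_2$ with $B_i\in\partial_0(\alpha_iF_i)$. Each $B_ix$ vanishes where $a_i=0$. Fix $A_i'\in\partial_0(F_i)$, and let $A_ix$ equal $B_ix/a_i$ where $a_i>0$ and $A_i'x$ elsewhere. Then $A_i\in\partial_0(F_i)$ and $B_i=\alpha_iA_i$, as required. ∎

**3.** We turn to the converse. Its combinatorial part applies to every $K$-space.

Put $V_m=\{0,1\}^m\times\{0,1\}^m$. Two equivalent points of $W$ whose last difference is in coordinate $m$ can be written as concatenations $s0r$ and $t1r$, with $(s,t)\in V_m$ and $r\in W$.

The graphs below are variants of the graph $G_0$ of Kechris, Solecki and Todorcevic [9]; see also [10]. Applying a mean to the directions in a tree is an idea from the theory of amenable equivalence relations [11].

**Proposition 3.** *Suppose that Problem 1 has a multiplier. Let $e\in Y_+$, and for each $m$ let $(\pi_{m,v})_{v\in V_m}$ be disjoint band projections with sum $I$. Then there is a family of band projections $\rho_{w,m}$ $(w\in W,\ m\in\mathbb N)$ such that:*

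(i) *for each $w$, any three terms of the sequence $(\rho_{w,m})_m$ have product zero;*

(ii) $[e]\,\pi_{m,(s,t)}\le\rho_{s0r,m}\vee\rho_{t1r,m}$ *for all $m$, $(s,t)\in V_m$ and $r\in W$.*

*Proof.* Let $g=(g_m)_{m<n}$, where $g_m=(s_m,t_m)\in V_m$. For each $m<n$ and $r\in W$, join $s_m0r$ to $t_m1r$ by an edge *of level $m$*.

The components of this graph on $W$ are the sets $\{0,1\}^nr$, and each is a tree. This follows by induction on $n$, since exactly one edge of level $n$ joins $\{0,1\}^n0r$ to $\{0,1\}^n1r$.

Take $0^nr$ as the root of its tree. Put $\chi(g,w,m)=1$ if the path from $w$ to the root begins with an edge of level $m$, and $\chi(g,w,m)=0$ otherwise. Every edge begins the path from one of its endpoints. Therefore

$$\sum_m\chi(g,w,m)\le1,\qquad \chi(g,s_m0r,m)+\chi(g,t_m1r,m)\ge1\quad(m<n).$$

Define $x^{w,m}\in X$ by

$$x^{w,m}_n=\sum_{g\in V_0\times\dots\times V_{n-1}}\chi(g,w,m)\,\pi_{0,g_0}\cdots\pi_{n-1,g_{n-1}}e .$$

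Then $x_n^{w,m}\ge0$ and $\sum_mx_n^{w,m}\le e$. For $n>m$ we also have $x_n^{s0r,m}+x_n^{t1r,m}\ge\pi_{m,(s,t)}e$. Let $A$ be a multiplier and put $y_{w,m}=Ax^{w,m}$. By (4), for every $k$,

$$y_{w,m}\ge0,\qquad\sum_{m\le k}y_{w,m}\le e,\qquad y_{s0r,m}+y_{t1r,m}\ge\pi_{m,(s,t)}e.\tag{5}$$

Set $\rho_{w,m}=[e]-[(e/2-y_{w,m})^+]$, so that $\rho_{w,m}e\le2y_{w,m}$. If $\tau$ is a product as in (i), then (5) gives $3\tau e\le2\tau e$. Since $\tau\le[e]$, it follows that $\tau=0$.

For (ii), put $a=(e/2-y_{s0r,m})\wedge(e/2-y_{t1r,m})$. By (5), $2a\le e-\pi_{m,(s,t)}e$, and so $\pi_{m,(s,t)}a^+=0$. Since $[a^+]=([e]-\rho_{s0r,m})([e]-\rho_{t1r,m})$, this is (ii). ∎

**4.** In this section $Y$ is of separable type. Fix a separable $F$-lattice $Z$ as in the definition, and identify $\mathfrak B$ with the base of the Dedekind completion $\hat Z$.

For $y\in\hat Z_+$ put
$$\nu(y)=\inf\{\|z\|:z\in Z,\ z\ge y\}.$$
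This function is monotone and subadditive, and it agrees with the $F$-norm on $Z_+$. Consequently

$$|\nu(\pi u)-\nu(\pi u')|\le\|u-u'\|\qquad(\pi\in\mathfrak B;\ u,u'\in Z_+).\tag{6}$$

For $u\in Z_+$ define

$$\delta(u)=\inf_{R\ge1}\ \sup\Bigl\{\min_{i\le R}\nu(\pi_iu):\ \pi_1,\dots,\pi_R\in\mathfrak B\text{ disjoint}\Bigr\}.$$

By (6), $\delta$ is $1$-Lipschitz. The next two propositions treat complementary cases.

**Proposition 4.** *Suppose that for some $u_0\in Z$, $u_0>0$, the function $\delta$ is strictly positive on $Q=\{u\in Z:0<u\le u_0\}$. If Problem 1 has a multiplier, then a Vitali set exists.*

*Proof.* Decreasing $u_0$, we may assume that $[u_0]\le[e]$ for some $e\in Y_+$. Let $u_1,u_2,\dots$ be dense in $Q$. We first construct partitions $(\pi_{m,v})_{v\in V_m}$ of $I$ such that

$$\gamma(c):=\liminf_{m\to\infty}\ \min_{v\in V_m}\nu(\pi_{m,v}c)>0\qquad\text{for every }c\in Q.\tag{7}$$

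Fix $m$ and put $N=|V_m|$. Start with $\sigma_v=0$ for $v\in V_m$, and perform the following step for $n=m,m-1,\dots,1$, in this order.

By the definition of $\delta$, there are pairwise disjoint projections $\tau_{i,v}$ $(0\le i\le Nm,\ v\in V_m)$ with $\nu(\tau_{i,v}u_n)>\delta(u_n)/2$. Put $\tau_i=\sum_v\tau_{i,v}$. For $a\in\hat Z_+$ and $i\ne i'$ we have $a\le(I-\tau_i)a+(I-\tau_{i'})a$. Hence the inequality
$$\nu((I-\tau_i)a)\ge\nu(a)/2$$
fails for at most one $i$. Choose an $i$ for which it holds for all $Nm$ elements $a=\sigma_vu_j$ $(v\in V_m,\ 1\le j\le m)$. Replace each $\sigma_v$ by $\tau_{i,v}+(I-\tau_i)\sigma_v$.

The new projections are again disjoint, and each number $\nu(\sigma_vu_j)$, $j\le m$, retains at least half of its former value. By (6), just after step $n$ it is at least $\delta(u_n)/2-\|u_j-u_n\|$, and $n-1$ steps remain. At the end, enlarge one $\sigma_v$ so that the sum is $I$, and call the resulting projections $\pi_{m,v}$. Then

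$$\nu(\pi_{m,v}u_j)\ge2^{1-n}\bigl(\delta(u_n)/2-\|u_j-u_n\|\bigr)\qquad(1\le j,n\le m).$$

The right side does not depend on $m$, and $\gamma$ is $1$-Lipschitz by (6). It follows that
$$\gamma(c)\ge2^{1-n}\bigl(\delta(u_n)/2-\|c-u_n\|\bigr)$$
for all $c\in Q$ and all $n$. Since $\delta(c)>0$, this bound is positive when $u_n$ is close enough to $c$. This proves (7).

Let $\rho_{w,m}$ be given by Proposition 3. Consider the triples $(j,k,\varepsilon)$ with $j\ge1$, $k\in\mathbb N$ and $\varepsilon>0$ rational. Such a triple *suits* $w\in W$ if:

(a) $\nu(\pi_{m,v}u_j)\ge2\varepsilon$ for all $m\ge k$ and $v\in V_m$;

(b) some $c\in Q$ satisfies $\|u_j-c\|<\varepsilon$ and $\rho_{w,m}c=0$ for all $m\ge k$.

We show that every $w$ is suited by some triple. The projection $\tau=\inf_k\sup_{m\ge k}\rho_{w,m}$ is zero. Otherwise we could successively find $m_1<m_2<m_3$ with $\tau\rho_{w,m_1}\rho_{w,m_2}\rho_{w,m_3}\ne0$, contrary to Proposition 3(i). So for some $k$ the element $(I-\sup_{m\ge k}\rho_{w,m})u_0$ is nonzero, and it majorizes some $c\in Q$. Take a rational $\varepsilon$ with $0<\varepsilon<\gamma(c)/3$, and then $j$ with $\|u_j-c\|<\varepsilon$. Now $\gamma(u_j)>2\varepsilon$, so both conditions hold once $k$ is increased.

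Color $w$ by the first triple that suits it in a fixed enumeration. Suppose that $s0r$ and $t1r$, where $v=(s,t)\in V_m$, have the same color $(j,k,\varepsilon)$, and that $m\ge k$. Let $c$ and $c'$ be the elements supplied by (b) for these two points. Proposition 3(ii) gives $\pi_{m,v}(c\wedge c')=0$. But

$$u_j\le c\wedge c'+|u_j-c|+|u_j-c'|,$$

so $\nu(\pi_{m,v}u_j)<2\varepsilon$, contrary to (a). Thus observation (B) applies. ∎

For the other case we need the theorem of Kalton and Roberts [12]: *a uniformly exhaustive submeasure $\varphi$ on a Boolean algebra is equivalent to a finite, finitely additive measure $\mu$.* Equivalence means that for every $\varepsilon>0$ there is an $\eta>0$ such that $\varphi(\pi)<\eta$ implies $\mu(\pi)<\varepsilon$, and $\mu(\pi)<\eta$ implies $\varphi(\pi)<\varepsilon$.

We use it only for countable algebras, where it requires no choice. Indeed, one may apply it in the inner model $L[a]$ of ZFC, where the real $a$ codes the algebra and $\varphi$. Uniform exhaustivity, additivity and equivalence are arithmetical in the codes, and hence absolute.

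**Proposition 5.** *Suppose that every $u_0\in Z$, $u_0>0$, majorizes some $u\in Z$, $u>0$, with $\delta(u)=0$. Then $Y$ is isomorphic to an ideal of $L^0(\mu)$ for a finite measure $\mu$.*

*Proof.* Fix $u>0$ with $\delta(u)=0$. This says that the submeasure $\varphi(\pi)=\nu(\pi u)$ is uniformly exhaustive.

A standard argument shows that increasing sequences in $Z\cap[0,u]$ are Cauchy. Otherwise there are $\varepsilon>0$ and $d_n\in Z_+$ with $\|d_n\|>\varepsilon$ whose partial sums are at most $u$. Choose $k$ with $\|u/k\|<\varepsilon/2$, and put $\rho_n=[(d_n-u/k)^+]\le[u]$. Since $\rho_nu\le kd_n$, any $k+1$ of the $\rho_n$ have product zero. Since $d_n\le\rho_nu+u/k$, we have $\varphi(\rho_n)>\varepsilon/2$. This contradicts (A).

Next, $\pi u\in Z$ for every $\pi\in\mathfrak B$. Take a dense sequence in $D=Z\cap[0,\pi u]$. Its successive finite suprema converge in $Z$ to some $z\in[0,u]$. This element majorizes $D$, so $z\ge\sup D=\pi u$. By continuity of the lattice operations, $z$ is disjoint from $Z\cap[0,(I-\pi)u]$, and hence from $(I-\pi)u$. Thus $z=\pi u$.

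It follows that $\varphi(\pi)=\|\pi u\|$ is strictly positive on the algebra $\mathfrak B_u=\{\pi:\pi\le[u]\}$. This algebra is separable in the metric $\varphi(\pi\mathbin{\triangle}\pi')=\|\pi u-\pi'u\|$. If $\pi_n\downarrow0$, then $\pi_nu$ converges in $Z$ to a nonnegative lower bound of the sequence, which must be zero. So $\varphi(\pi_n)\to0$.

Apply the Kalton–Roberts theorem to a countable metrically dense subalgebra of $\mathfrak B_u$. The resulting measure extends by uniform continuity to an additive measure $\mu_u$ on $\mathfrak B_u$ equivalent to $\varphi$. This measure is therefore strictly positive and countably additive. Normalize it to total mass one.

We may assume $Y\ne\{0\}$. Let $u_1,u_2,\dots$ be dense in $\{u\in Z:u>0,\ \delta(u)=0\}$. No element of this set is disjoint from all the $u_n$, so the hypothesis gives $\sup_n[u_n]=I$. Hence

$$\mu(\pi)=\sum_n2^{-n}\mu_{u_n}(\pi[u_n])$$

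makes $\mathfrak B$ a separable measure algebra. Carathéodory's representation of such algebras and Freudenthal's spectral theorem, which use at most countable choice, now realize $Y$ as an ideal of $L^0(\mu)$. ∎

**5.** We can now answer the question posed at the outset.

**Theorem** (ZF + DC). *Let $Y$ be a $K$-space of separable type. If* HB *holds and there is no Vitali set, then the following are equivalent:*

(i) *formula* (1) *holds for all convex operators with values in $Y$;*

(ii) *formula* (2) *holds for all such operators;*

(iii) *the Lagrange rule* (3) *holds for all such operators;*

(iv) *Kantorovich's theorem holds for $Y$;*

(v) *Problem 1 has a multiplier;*

(vi) *$Y$ is isomorphic to an ideal of $L^0(\mu)$ for a finite measure $\mu$.*

*Without these two assumptions, if* (vi) *fails, each of* (i)–(v) *implies that a Vitali set exists.*

*Proof.* Under HB, (vi) implies (i)–(iv) by Proposition 2. Each of (i)–(iii) implies (v) by Proposition 1. So does (iv), applied to the zero operator on $X_0$. If (vi) fails, Proposition 5 shows that there is a $u_0$ as in Proposition 4, and then (v) yields a Vitali set. ∎

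Zapletal's result [5, Theorem 1.1] states that if ZFC is consistent, then so is ZF + DC + the Boolean prime ideal theorem + "there is no Vitali set". HB holds in this theory by [4], so the assumptions of the Theorem are consistent.

**Corollary.** *If ZFC is consistent, then ZF + DC together with the Boolean prime ideal theorem proves none of* (i)–(v) *for the Dedekind completion of $C[0,1]$. In particular, ZF + DC +* HB *proves none of them.*

*Proof.* A nonnegative continuous function $u$ majorizes arbitrarily many disjoint nonnegative continuous functions of norm at least $\|u\|/2$. Thus $\delta(u)\ge\|u\|/2$, and Proposition 4 shows that (v) fails in Zapletal's theory. Each of (i)–(iv) implies (v). ∎

We do not classify the $K$-spaces that are not of separable type. One obstruction, however, needs no separability.

**Proposition 6.** *Let $Y$ be a $K$-space with a weak unit whose base carries a submeasure $\varphi$ that is exhaustive but not uniformly exhaustive. If Problem 1 has a multiplier, then a Vitali set exists.*

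*Proof.* For some $\varepsilon>0$ there are partitions of $I$ with $\varphi(\pi_{m,v})\ge\varepsilon$ for all $m$ and $v\in V_m$. Apply Proposition 3 with $e$ a weak unit. By (A), $\varphi(\rho_{w,m})\to0$ for each $w$. Color $w$ by the least $k$ such that $\varphi(\rho_{w,m})<\varepsilon/2$ for all $m\ge k$. By Proposition 3(ii), equivalent points of color $k$ cannot have their last difference in a coordinate $m\ge k$. Now apply (B). ∎

Talagrand [13] constructed an exhaustive submeasure on the clopen algebra of the Cantor set that is not uniformly exhaustive. By Shoenfield absoluteness, such a submeasure exists in ZF + DC. The metric completion of this algebra is a complete Boolean algebra with a strictly positive, order continuous submeasure, and Proposition 6 applies to the $K$-spaces with a weak unit over it. Thus, in the absence of Vitali sets, the measure in Proposition 2 cannot be replaced by an order continuous submeasure.
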